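# Explicit Ramanujan Bipartite Graphs That Admit No Small Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burnwal, Sinha and Vidyasagar showed that prohibited edges can be moved out of a Ramanujan bigraph when its second singular value lies far enough below the Ramanujan bound. We show that without such a gap the conclusion can fail, even for one prohibited edge. For every prime power $q\equiv1 \pmod 4$ we construct an infinite family of bipartite Ramanujan graphs of degree $d=q+1$. If such a graph has $n$ vertices on each side, then *every* nontrivial degree-preserving relocation of at most $n^c$ edges, at most $d/2-2$ of them at any vertex, destroys the Ramanujan property. Here $c>0$ depends only on $q$. In particular, no switching of two edges keeps these graphs Ramanujan.

## 1. Introduction

A $d$-regular bipartite graph is Ramanujan if the second singular value $\sigma_2$ of its biadjacency matrix is at most $2\sqrt{d-1}$. Explicit infinite families are given in [7, 11], and families of every degree exist by [9]. Motivated by matrix completion with missing measurements, Burnwal, Sinha and Vidyasagar [2, Section 7] studied how many edges of a Ramanujan bigraph can be moved without losing the property. In the regular case they can replace up to $p$ prohibited edges per vertex when $2p\le 2\sqrt{d-1}-\sigma_2$, subject to two mild combinatorial conditions. They propose finding weaker hypotheses.

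For fixed degree, their inequality fails for all large graphs. One might blame the proof, which uses only the triangle inequality. Suitable local surgery on graphs with few short cycles is known to have little effect on the second eigenvalue [1, 12], and a positive proportion of all regular graphs are Ramanujan [4]. However, the surgery results allow an additive error and do not address the exact bound. We know of no earlier infinite family of fixed degree in which every single switching violates that bound.

This article makes three contributions.

1. **[A lower bound for relocating edges]** We give Ramanujan graphs in which removing one edge by a perturbation of the kind used in [2], while staying Ramanujan, forces more than $n^c$ edges to move. Each vertex may exchange almost half of its edges, whereas the condition in [2] never permits more than $\sqrt{d-1}$.
2. **[An explicit construction]** The graphs are defined by $2\times2$ matrices over a finite field. Their eigenfunctions at $2\sqrt{d-1}$ are given by a closed formula.
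3. **[The local structure of the eigenspace]** We describe these eigenfunctions, up to a polynomially small error, as products of a function on a tree and a nearly orthogonal system of vectors. The description holds at all vertices, so the moved edges need not be close to one another.

Several ingredients are classical. The graphs are congruence quotients of the type introduced by Morgenstern [11], and their generators are the degree-one paraunitary matrices of filter bank theory [13]. The eigenfunctions are finite versions of Weil's theta functions [15], of the kind that produce automorphic forms from a quadratic extension [5]. Lemma 4 is a finite-field analogue of Nevanlinna–Pick interpolation. What we claim as new is the lower bound and the local analysis behind it.

### 1.1 Organization of paper

Section 2 gives definitions and states the main theorem. Section 3 constructs the graphs and their eigenfunctions, and Section 4 analyzes the eigenfunctions. Section 5 proves the lower bound. From Section 4 it uses only the statement of Theorem 4.

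## 2. Review of Ramanujan Graphs and Their Perturbations

**Definition 1.** Let $E$ be the biadjacency matrix of a regular bipartite graph. A **relocation** of $E$ is a matrix $E'=E+\Delta_+-\Delta_-$ with the same row and column sums as $E$. Here $\Delta_\pm$ are binary, $\Delta_-$ is supported on edges, and $\Delta_+$ is supported on non-edges. The **size** is the number of ones in $\Delta_-$. The **width** is the largest number of ones in a row or column of $\Delta_-$.

A relocation of width $p$ changes $\sigma_2$ by at most $2p$, which is the estimate behind [2, Theorem 7]. A **switching** replaces edges $uv,u'v'$ by non-edges $uv',u'v$. It has width one and size two.

**Theorem 1.** *Let $q\equiv1\pmod4$ be a prime power and let $d=q+1$. There is $c>0$ such that the following holds for all sufficiently large powers of two $m$. The graph $X_m$ of Section 3 is a simple, vertex-transitive, $d$-regular bipartite Ramanujan graph. The number $n$ of vertices on each side tends to infinity with $m$. Every relocation $E'$ of its biadjacency matrix with width at most $d/2-2$ and size $1\le s\le n^c$ satisfies*
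$$\sigma_2(E')>2\sqrt{d-1}.$$

**Corollary 1.** *Prohibit any one edge of $X_m$. Every Ramanujan relocation of width at most $d/2-2$ that avoids this edge has size greater than $n^c$. Moreover, no switching of $X_m$ is Ramanujan.*

By contrast, switchings connect all bipartite graphs with given degrees [14].

Some restriction on the width is necessary. Take two vertices with a common neighbor in a graph without 4-cycles, and exchange their labels. This is a relocation of width $d-1$ and size $2(d-1)$ that preserves the spectrum. Thus the width in Theorem 1 is asymptotically within a factor of two of the best possible. The size is best possible up to the value of $c$.

The Ramanujan property will come from the following known result.

**Theorem 2** (Jacquet–Langlands [5], Drinfeld [3]). *Let $\mathcal D$ be a quaternion division algebra over $\mathbb F_q(t)$ that splits at $t=\infty$, and let $\mathcal T$ be the associated $(q+1)$-regular tree. Let $\Gamma$ be the group of units of an $\mathbb F_q[t]$-order in $\mathcal D$ that are congruent to $1$ modulo a given nonzero polynomial. Every eigenvalue of the adjacency operator on $\Gamma$-invariant functions on $\mathcal T$ equals $\pm(q+1)$ or has modulus at most $2\sqrt q$.*

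Such functions extend by zero to automorphic forms on $\mathcal D^\times$. The one-dimensional constituents give $\pm(q+1)$. The others transfer to cusp forms on $GL_2$ by [5], and these satisfy the bound by [3]. See [8, 11] for this line of argument.

## 3. A Family of Ramanujan Bipartite Graphs

### 3.1 The Construction

Put $\mu=2\sqrt q$, and let $\chi$ be the quadratic character of $\mathbb F_q$. Fix a nonsquare $\delta$. Since $-1$ is a square, $\delta^2\ne1$. The form
$$x\cdot y=x_1y_1-\delta x_2y_2$$
is anisotropic on $\mathbb F_q^2$. Let $O$ be its orthogonal group over $\mathbb F_q$.

For each of the $q+1$ lines $e\subset\mathbb F_q^2$, let $P_e$ be the orthogonal projection onto $e$. Put $\chi(e)=\chi(x\cdot x)$, where $0\ne x\in e$, and define
$$M_e=I+(z-1)P_e.$$
Then $M_eM_{e^\perp}=zI$, $\det M_e=z$, and $\chi(e)\chi(e^\perp)=\chi(-\delta)=-1$.

Let $m\ge4$ be a power of two. The polynomial $z^m-\delta$ is irreducible [6, Theorem 3.75]. Let $\epsilon$ be a root, and put $k=\mathbb F_q(\epsilon)$. Let $G\subset\{\pm1\}\times GL_2(k)$ be generated by the elements $(1,\rho)$, $\rho\in O$, and
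$$\widetilde M_e=(\chi(e),M_e(\epsilon)).$$
Let $H$ be the subgroup generated by $O$ and the central element $\tilde z=(-1,\epsilon I)$. Since $\epsilon^j\in\mathbb F_q$ only when $m\mid j$, we have
$$(-1,I)\notin H,\qquad |H|\le qm\,|O|. \tag{1}$$

The vertices of $X_m$ are the cosets $Hg$, and the neighbors of $Hg$ are the cosets $H\widetilde M_eg$. This is well defined and symmetric, because conjugation by $H$ permutes the $\widetilde M_e$ and $\widetilde M_{e^\perp}\widetilde M_e=\tilde z$. Right multiplication by $G$ makes the graph vertex-transitive.

The element $\epsilon$ has norm $-\delta$, so it is a nonsquare in $k$. The quadratic character of the determinant therefore gives a bipartition. All determinants lie in $\langle\epsilon\rangle$, and $|H|\ge|\langle\epsilon\rangle|$. Hence
$$n\le |SL_2(k)|\le q^{3m}. \tag{2}$$
Item 1 of Theorem 4 will show that the girth tends to infinity. In particular, $X_m$ is simple for large $m$, and $n\to\infty$.

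### 3.2 The Ramanujan Property

Let $K=\mathbb F_q(z)$ and $F=\mathbb F_q(t)$, where $t=z+z^{-1}$. Equip $K^2$ with the Hermitian form
$$[v,w]=v(z^{-1})\cdot w(z).$$
Write $U^*$ for the adjoint of a matrix $U$, and let $\mathcal U=\{U:U^*U=I\}$. Let $\mathcal U_0$ be the subgroup with entries in $\mathbb F_q[z,z^{-1}]$. It contains $O$ and every $M_e$.

Suppose that $v\neq0$ has order $j$ at $z=1$ or $z=-1$. Then $[v,v]$ has order exactly $2j$ there, because the dot product is anisotropic. Thus the Hermitian form is anisotropic, and no element of $\mathcal U$ has a pole at $z=\pm1$.

Let $\mathcal T$ be the tree of homothety classes of lattices in $\mathbb F_q((z))^2$. Its root is the class of $\mathcal L_0=\mathbb F_q[[z]]^2$.

**Lemma 1.** *The map $B\mapsto B^{-1}\mathcal L_0$ identifies $O\backslash\mathcal U_0$ with the set of lattices. If $B\in\mathcal U_0$ has poles of order at most $j$ at $0$ and $\infty$, then $B$ is an element of $O$ times a product of at most $2j$ matrices $M_e^{\pm1}$.*

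*Proof.* If $B$ preserves $\mathcal L_0$, then $B$ and $B^*=B^{-1}$ are regular at $0$. Thus $B$ has no poles and lies in $O$.

The lattices $(M_e^{\pm1}B)^{-1}\mathcal L_0$ are all the superlattices and sublattices of index $q$ of $B^{-1}\mathcal L_0$. Every lattice between $z^j\mathcal L_0$ and $z^{-j}\mathcal L_0$ is reached from $\mathcal L_0$ in at most $2j$ such steps. Both claims follow. ∎

**Theorem 3.** *The graph $X_m$ is a bipartite Ramanujan graph.*

*Proof.* The spinor norm gives a character $\mathrm{sp}:O\to\{\pm1\}$ with $\mathrm{sp}(I-2P_e)=\chi(e)$. The homomorphism
$$B\mapsto\widetilde B=\big(\mathrm{sp}(B(1))\,\mathrm{sp}(B(-1)),\ B(\epsilon)\big)$$
agrees with our notation $\widetilde M_e$ and $\tilde z$. By Lemma 1 it maps $\mathcal U_0$ onto $G$, and $B^{-1}\mathcal L_0\mapsto H\widetilde B$ is a covering map $\mathcal T\to X_m$. In particular, $X_m$ is connected.

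The ring $\mathcal D=\{B\in M_2(K):B^*=\operatorname{adj}B\}$ is a quaternion algebra over $F$. It is a division algebra because $B^*B=(\det B)I$ and the Hermitian form is anisotropic. It splits at $t=\infty$, since that place splits in $K$.

Consider the units of the order $\mathcal D\cap M_2(\mathbb F_q[z,z^{-1}])$ that are congruent to $I$ modulo $(t^2-4)(z^m-\delta)(z^{-m}-\delta)$. Their determinants are constant, hence equal to $1$. So they lie in $\mathcal U_0$, and they have trivial image in $G$. The covering map is invariant under these units, and Theorem 2 applies. ∎

### 3.3 Eigenfunctions at the Ramanujan Bound

Let $\mathcal P\subset\mathbb F_q[z]^2$ consist of the vectors of degree less than $m$. Evaluation at $\epsilon$ identifies $\mathcal P$ with $k^2$. Let $\mathrm{ct}:k\to\mathbb F_q$ give the coefficient of $1$ in the basis $1,\epsilon,\dots,\epsilon^{m-1}$. Thus $\mathrm{ct}=m^{-1}\mathrm{Tr}$. With $\kappa=(\delta^2-1)^{-1}$, define a quadratic form on $k^2$ by
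$$Q(v(\epsilon))=\kappa\sum_{j<m}v_j\cdot v_j=\kappa\,\mathrm{ct}\big(v(\epsilon^{-1})\cdot v(\epsilon)\big),\qquad v=\sum_{j<m}v_jz^j\in\mathcal P. \tag{3}$$

Give $k^2$ the uniform probability measure. Choose an additive character $\psi$ of $\mathbb F_q$ with $\sum_x\psi(x^2)=+\sqrt q$, which is possible because $q\equiv1\pmod4$. Put $\theta=\psi\circ Q$. For $g=(\sigma,\gamma)\in G$, put $\theta_g=\sigma\cdot(\theta\circ\gamma)\in L^2(k^2)$. Left multiplication of $g$ by $O$ does not change $\theta_g$.

**Lemma 2.** *For every $g\in G$,*
$$\langle\theta_{\widetilde M_eg},\theta_g\rangle=q^{-1/2},\qquad \sum_e\theta_{\widetilde M_eg}=\sqrt q\,(\theta_g+\theta_{\tilde zg}).$$

*Proof.* By a change of variables we may take $g=1$. The matrix $M_e(\epsilon)$ shifts the $e$-components of $v_0,\dots,v_{m-1}$ cyclically, multiplying the last by $\delta$. Hence $\theta_{\widetilde M_e}=\theta f_e$ and $\theta_{\tilde z}=\theta f$, where
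$$f_e=\chi(e)\,\psi(P_ev_{m-1}\cdot P_ev_{m-1}),\qquad f=f_ef_{e^\perp}\ \text{ for every }e.$$
Each $f_e$ has mean $q^{-1/2}$, and the $f_e$ are pairwise independent. Thus, for $e\ne e'$,
$$\langle f_e,1\rangle=\langle f,f_e\rangle=q^{-1/2},\qquad\langle f_e,f_{e'}\rangle=\langle f,1\rangle=q^{-1}.$$
It follows that
$$\Big\|\sum_ef_e-\sqrt q(1+f)\Big\|^2=2(q+1)+2(q+1)-4(q+1)=0.\qquad∎$$

For a vertex $u$, regarded as a coset, define
$$\phi(u)=\frac1{|O|}\sum_{g\in u}\theta_g. \tag{4}$$
Let $A$ be the adjacency operator of $X_m$. Summing Lemma 2 over a coset gives $A\phi=\mu\phi$. From now on, **eigenfunction** means a Hilbert-space-valued function $x$ on the vertices with $Ax=\mu x$. Applying a linear map to the values of $\phi$ gives an eigenfunction.

## 4. Further Analysis of the Construction

Put $R=\lfloor m/100\rfloor$ and $L=\lfloor R/20\rfloor$. Let $\mathcal B$ be the ball of radius $2R$ about the root of $\mathcal T$, and define
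$$\Xi(j)=\Big(j+1+\frac2{q-1}\Big)q^{-j/2}.$$

**Theorem 4.** *There is $\beta\in(0,1/2)$, depending only on $q$, such that the following holds for large $m$ with $\tau=q^{-\beta L}$. For every vertex $o$ there is a set $Y\ni o$ of vertices, all on one side of $X_m$. There are also nonzero vectors $y_i$, $i\in Y$, in a Hilbert space, with $\|y_i\|\le\|y_o\|=1$. They have these properties.*

1. *For each $i\in Y$ there is a covering map $\mathcal T\to X_m$, written $a\mapsto(i,a)$, that sends the root to $i$. The vertices $(i,a)$ with $i\in Y$ and $a\in\mathcal B$ are distinct.*
2. *If $i\ne i'$, then either $y_{i'}=-y_i$ or $|\langle y_i,y_{i'}\rangle|\le(2/q)\|y_i\|\|y_{i'}\|$.*
3. *For each $b\in\mathcal T$ of depth at most $L$ there is an eigenfunction $x_b$ such that*
$$\|x_b(i,a)-\Xi(\operatorname{dist}(a,b))\,y_i\|\le2\tau\qquad(i\in Y,\ a\in\mathcal B),$$
*and $\|x_b(u)\|\le2\tau$ at every other vertex $u$.*

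The proof has two ingredients. We first show that $\theta_g$ correlates strongly with $\theta$ only if $g$ comes from a unitary matrix of small degree. We then show that such matrices give product vectors in a tensor product over the places of $F$.

### 4.1 Unitary Matrices of Small Degree

The extension $K/F$ is ramified only at $z=\pm1$. Write $\nu_0$ for the place $t=\infty$, which lies below $z=0$ and $z=\infty$.

For $U\in\mathcal U$ and a place $\nu$ of $F$, let $D_\nu(U)\ge0$ be the largest order of a pole of $U$ above $\nu$. Put
$$|U|=\sum_\nu D_\nu(U)\deg\nu.$$
Then $|UU'|\le|U|+|U'|$, $|U^{-1}|=|U|$, $|M_e|=1$ and $|z^jI|=|j|$. Every $\mathbb F_q$-linear combination of entries of $U$ is a rational function of degree at most $2|U|$.

**Lemma 3.** *Suppose that $U\in\mathcal U$, $|U|<m/8$ and $(\sigma,U(\epsilon))\in G$. Then $\det U=\pm z^j$ for some $j$. If $(\sigma,U(\epsilon))\in H$, then $U=z^j\rho$ for some $j$ and some $\rho\in O$, and $(\sigma,U(\epsilon))=\widetilde U$.*

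*Proof.* Suppose that a rational function of degree less than $m/2$ takes a value in $\langle\epsilon\rangle$ at $\epsilon$. Write that value as $a\epsilon^j$, with $a\in\mathbb F_q^*$ and $|j|\le m/2$. Clearing denominators gives a polynomial of degree less than $m$ that vanishes at $\epsilon$. So the function is $az^j$. This applies to $\det U$, and unitarity gives $a=\pm1$.

Now let $U(\epsilon)=\epsilon^{j'}\rho'$ with $\rho'\in O$. The off-diagonal entries of $\rho'^{-1}U$, and the difference of its diagonal entries, vanish at $\epsilon$ and hence identically. By the previous paragraph, $\rho'^{-1}U=\pm z^jI$. The claim about $\sigma$ follows from (1). ∎

For $g=(\sigma,\gamma)\in G$, let $\operatorname{rk}(g)$ be the rank of the quadratic form $Q\circ\gamma-Q$ on the $2m$-dimensional $\mathbb F_q$-space $k^2$.

**Lemma 4.** *If $\operatorname{rk}(g)<m$, then $\gamma=U(\epsilon)$ for some $U\in\mathcal U$ with $|U|\le\operatorname{rk}(g)$.*

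*Proof.* Let $\mathcal R\subset\mathcal P$ be the radical of the form, so that $\dim\mathcal R=2m-\operatorname{rk}(g)>m$. For $v\in\mathcal P$, define $\hat v\in\mathcal P$ by $\hat v(\epsilon)=\gamma v(\epsilon)$. Polarize (3) and replace the second argument by its $k$-multiples. This gives
$$\hat v(\epsilon^{-1})\cdot\gamma a=v(\epsilon^{-1})\cdot a\qquad(v\in\mathcal R,\ a\in k^2).$$
For $v,w\in\mathcal R$, the Laurent polynomial $[\hat v,\hat w]-[v,w]$ therefore vanishes at $\epsilon$. Exchanging $v$ and $w$ shows that it vanishes at $\epsilon^{-1}$. These two elements have distinct minimal polynomials of degree $m$, while the exponents lie strictly between $-m$ and $m$. Hence $[\hat v,\hat w]=[v,w]$.

A $K$-line meets $\mathcal P$ in dimension at most $m$, so $\mathcal R$ contains a basis $v_1,v_2$ of $K^2$. Define $U\in\mathcal U$ by $Uv_j=\hat v_j$. For every $v\in\mathcal R$, the vector $\hat v-Uv$ is orthogonal to both $Uv_j$, and so vanishes. Thus $\mathcal R\subset\mathcal P\cap U^{-1}\mathcal P$.

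On the projective line, consider the sheaf of vectors $v$ for which both $v$ and $Uv$ are regular. It has colength at least $|U|$ in $\mathcal O^2$. It therefore splits as $\mathcal O(-a)\oplus\mathcal O(-b)$, with $a,b\ge0$ and $a+b\ge|U|$. Consequently
$$\max(m-a,0)+\max(m-b,0)=\dim(\mathcal P\cap U^{-1}\mathcal P)\ge2m-\operatorname{rk}(g)>m.$$
This forces $a,b<m$ and $|U|\le a+b\le\operatorname{rk}(g)$. In particular $U$ is regular at $\epsilon^{\pm1}$, which lie above a place of degree $m$. Finally, $\mathcal R(\epsilon)$ spans $k^2$ over $k$, so $U(\epsilon)=\gamma$. ∎

### 4.2 A Tensor Product Model

For $w\in K^2$ regular at $\epsilon^{\pm1}$, define a unitary operator on $L^2(k^2)$ by
$$(T(w)\varphi)(v)=\psi\Big(-\kappa\,\mathrm{ct}\big(w(\epsilon^{-1})\cdot(2v+w(\epsilon))\big)\Big)\,\varphi(v+w(\epsilon)).$$
By (3), the functions fixed by $T(\mathcal P)$ are the multiples of $\theta$. If $U\in\mathcal U$ is regular at $\epsilon^{\pm1}$, then $T(w)(\varphi\circ U(\epsilon))=(T(Uw)\varphi)\circ U(\epsilon)$. Hence the functions fixed by $T(U^{-1}\mathcal P)$ are the multiples of $\theta\circ U(\epsilon)$.

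Substitution also gives
$$T(w)T(w')=\psi(\Omega(w,w'))\,T(w+w'),\qquad\Omega(w,w')=\kappa\,\mathrm{ct}\big([w,w'](\epsilon)-[w,w'](\epsilon^{-1})\big). \tag{5}$$
Consider the differential
$$\omega=-\frac\kappa m\,d\log\frac{z^m-\delta}{z^m-\delta^{-1}}=-\frac{z^{m-1}\,dz}{\delta\,(z^m-\delta)(z^m-\delta^{-1})}.$$
By the residue theorem, $\Omega(w,w')$ is the sum of the residues of $[w,w']\omega$ at the places other than those of $\epsilon^{\pm1}$. Residues are traced down to $\mathbb F_q$. The differential $\omega$ changes sign under $z\mapsto z^{-1}$. Its only zeros are at $0$ and $\infty$, each of order $m-1$.

Let $\Sigma$ be the set of places of $F$ of degree at most $m/4$, other than $t=\pm2$. For $\nu\in\Sigma$, let $\varpi_\nu$ be a uniformizer and put $W_\nu=\bigoplus_{\lambda\mid\nu}K_\lambda^2$. The residues above $\nu$ define a nondegenerate alternating form $\Omega_\nu$ on $W_\nu$, which is preserved by $\mathcal U$.

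For $\nu\ne\nu_0$, let $\Lambda_\nu$ be the lattice of regular vectors. Let $\Lambda_{\nu_0}$ consist of the vectors that are regular at $0$ and have a pole of order at most $m-1$ at $\infty$. Each $\Lambda_\nu$ is self-dual, by the description of the zeros of $\omega$.

We use the Stone–von Neumann theorem and its lattice model [10, Chapter 2]. Up to equivalence, there is a unique irreducible unitary system $T_\nu$ on a Hilbert space $\mathcal H_\nu$ satisfying the product rule in (5) with $\Omega_\nu$. Each self-dual lattice $\Lambda$ fixes a unit vector $\xi_\Lambda$, unique up to a phase. The translates $T_\nu(w)\xi_\Lambda$, with $w$ running over representatives of $W_\nu/\Lambda$, form an orthonormal basis.

Let $J$ be a lattice on which $\Omega_\nu$ vanishes. The projection $\Pi_J$ onto the $J$-fixed vectors is the average of $T_\nu$ over $J$. Therefore
$$\|\Pi_J\xi_\Lambda\|^2=[J:J\cap\Lambda]^{-1}. \tag{6}$$

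At $\nu_0$, both summands of $W_{\nu_0}$ are isotropic. We may thus take $\mathcal H_{\nu_0}=L^2(\mathbb F_q((z))^2)$, with one summand acting by translations and the other by characters. The vector fixed by $U^{-1}\Lambda_{\nu_0}$ is then the normalized indicator function $\xi_{\mathcal L}$ of $\mathcal L=U^{-1}\mathcal L_0$.

If $\mathcal L,\mathcal L'$ have relative elementary divisors $z^{j_1},z^{j_2}$, then $\langle\xi_{\mathcal L},\xi_{\mathcal L'}\rangle=q^{-(|j_1|+|j_2|)/2}$. If their classes are at distance $l$ in $\mathcal T$, it follows that
$$\sum_{j\in\mathbb Z}\langle\xi_{z^j\mathcal L},\xi_{\mathcal L'}\rangle=\sum_{j\in\mathbb Z}q^{-(|j|+|j-l|)/2}=\Xi(l). \tag{7}$$

Put $\mathcal H=\bigotimes_{\nu\in\Sigma}\mathcal H_\nu$, $\widehat T=\bigotimes T_\nu$ and $\xi^0=\bigotimes\xi_{\Lambda_\nu}$. The **level** of a basis vector $\widehat T(w)\xi^0$ is the least tuple $D=(D_\nu)$ of nonnegative integers with $w_\nu\in\varpi_\nu^{-D_\nu}\Lambda_\nu$. Write $|D|=\sum D_\nu\deg\nu$.

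The basis vectors of level at most $D$ span the space $\mathcal H^D$ fixed by all the lattices $\varpi_\nu^{D_\nu}\Lambda_\nu$. This space has dimension $q^{4|D|}$. Put $\mathcal H^{\le j}=\sum_{|D|\le j}\mathcal H^D$. At most $q^{j+2}$ tuples occur in the sum, so
$$\dim\mathcal H^{\le j}\le q^{5j+2}. \tag{8}$$
Finally, let $\mathcal P(D)$ consist of the vectors of $K^2$ that lie in $\varpi_\nu^{-D_\nu}\Lambda_\nu$ for all $\nu\in\Sigma$ and are regular elsewhere.

**Lemma 5.** *There is a linear isometry $\iota:\mathcal H^{\le m/4}\to L^2(k^2)$ such that*
$$\iota(\widehat T(w)\xi^0)=T(w)\theta\qquad(w\in\mathcal P(D),\ |D|\le m/4).$$
*If $U\in\mathcal U$ and $|U|\le m/4$, then $\theta\circ U(\epsilon)$ equals $\iota\big(\bigotimes_\nu\xi_{U^{-1}\Lambda_\nu}\big)$ up to a phase.*

*Proof.* By partial fractions, the vectors $\widehat T(w)\xi^0$ with $w\in\mathcal P(D)$ span $\mathcal H^D$. On rational vectors of this kind, $T$ and $\widehat T$ obey the same rule (5). So the two families have the same Gram matrix, provided that
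$$\langle\widehat T(w)\xi^0,\xi^0\rangle=\langle T(w)\theta,\theta\rangle\qquad(w\in\mathcal P(D),\ |D|\le m/2).$$

Both sides equal $1$ if $w\in\mathcal P$. Suppose that $w\notin\mathcal P$. Since $2|D|\le m$, polynomial interpolation shows that $\mathcal P$ maps onto $\bigoplus_\nu\Lambda_\nu/\varpi_\nu^{D_\nu}\Lambda_\nu$. By self-duality, some $w'\in\mathcal P$ has $\psi(2\Omega(w,w'))\ne1$. Conjugating by the operators of $w'$, which fix $\xi^0$ and $\theta$, shows that both sides vanish. This constructs $\iota$.

Now take $D_\nu=D_\nu(U)$. The product vector in the statement lies in $\mathcal H^D$ and is fixed by $\widehat T(U^{-1}\mathcal P)$. We have $U^{-1}\mathcal P\subset\mathcal P(D)$, and on $\mathcal H^D$ the map $\iota$ intertwines the two actions of $\mathcal P(D)$. The image of the product vector is thus fixed by $T(U^{-1}\mathcal P)$, which proves the last claim. ∎

### 4.3 Proof of Theorem 4

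By transitivity we may take $o=H$. Let $Y$ consist of the vertices $i$ that have a representative
$$g_i=(\sigma_i,U_i(\epsilon)),\qquad U_i\in\mathcal U,\quad|U_i|\le R,\quad D_{\nu_0}(U_i)=0.$$
Fix such representatives, with $g_o=(1,I)$ and $U_o=I$. Lemma 3 gives $\det U_i=\pm1$, so $Y$ lies on one side.

**Item 1.** Given $a\in\mathcal T$, choose $B\in\mathcal U_0$ such that $(BU_i)^{-1}\mathcal L_0$ represents $a$, and put $(i,a)=H\widetilde Bg_i$. By Lemma 1 this is a well-defined covering map. Since $U_i$ fixes $\mathcal L_0$, for $a\in\mathcal B$ we can take $B$ to be a product of at most $2R$ matrices $M_e$.

Suppose that $(i,a)=(i',a')$, with $B,B'$ chosen in this way. The matrix $C=B'U_{i'}(BU_i)^{-1}$ has $|C|\le6R$. Lemma 3 gives $C=z^j\rho$ and $\widetilde B'g_{i'}=\widetilde C\widetilde Bg_i$. The first relation implies $a=a'$. The matrix $B'^{-1}CB=U_{i'}U_i^{-1}$ has no poles, so it lies in $O$. The second relation now gives $i=i'$.

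**The vectors $y_i$.** Write $\mathcal H=\mathcal H_{\nu_0}\otimes\mathcal H'$. By Lemma 5, $\theta_{g_i}=\iota(\xi_{\mathcal L_0}\otimes\eta_i)$, where $\eta_i$ equals $\bigotimes_{\nu\ne\nu_0}\xi_{U_i^{-1}\Lambda_\nu}$ up to a phase. We claim that
$$\theta_{\widetilde Bg_i}=\iota\big(\xi_{(BU_i)^{-1}\mathcal L_0}\otimes\eta_i\big)\qquad(B\in\mathcal U_0,\ |B|\le6R). \tag{9}$$
Build $B$ from at most $12R$ factors $M_e^{\pm1}$ as in Lemma 1. These factors preserve $\Lambda_\nu$ for $\nu\ne\nu_0$, and $13R\le m/4$. So Lemma 5 gives the identity up to a phase at each step. Consecutive vectors have inner product $q^{-1/2}$ on both sides, by Lemma 2, so the phase remains $1$. The final factor in $O$ changes neither side. This proves (9).

Let $S$ be the operator on $\mathcal H'$ that multiplies each basis vector of level $D$ by $q^{-\beta|D|}$. It is a tensor product of operators $S_\nu$. Put $y_i=S\eta_i$. Then $0<\|y_i\|\le\|y_o\|=1$.

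**Item 2.** Let $i\ne i'$ and put $U=U_{i'}U_i^{-1}$. If $U$ has no poles, then $U\in O$ and $g_{i'}=(-1,U)g_i$. In this case $y_{i'}=-y_i$.

Otherwise $U$ has a pole above some $\nu\in\Sigma\setminus\{\nu_0\}$. Since $U^*=\pm\operatorname{adj}U$, it has a pole at every place above $\nu$. These places have total degree at least two. Hence the intersection of $U_i^{-1}\Lambda_\nu$ and $U_{i'}^{-1}\Lambda_\nu$ has index at least $q^2$ in either lattice. By (6), the $\nu$-factors of $\eta_i$ and $\eta_{i'}$ have inner product of modulus at most $1/q$.

It remains to check that $S_\nu$ hardly changes their directions. Let $\Lambda$ be one of the two lattices, and let $l\ge0$ be least with $\varpi_\nu^l\Lambda_\nu\subset\Lambda$. Then $\xi_\Lambda$ has no components of level greater than $l$. Apply (6) with $J=\varpi_\nu^{l-j}\Lambda_\nu$. It shows that the component of level $l-j$ has squared norm at most $q^{-j\deg\nu}$. Therefore
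$$\big\|q^{\beta l\deg\nu}S_\nu\xi_\Lambda-\xi_\Lambda\big\|^2\le\sum_{j\ge1}(q^{\beta j}-1)^2q^{-j}.$$
Fix $\beta\in(0,1/2)$ so small that the sum is at most $(4q)^{-2}$. The normalization of $S_\nu\xi_\Lambda$ is then within $1/(2q)$ of $\xi_\Lambda$. So the normalized $\nu$-factors of $y_i$ and $y_{i'}$ have inner product of modulus at most $2/q$. Every other place contributes a factor of modulus at most $1$.

**Item 3.** Represent $b$ by a lattice $\mathcal L_b$ with $z^L\mathcal L_0\subset\mathcal L_b\subset\mathcal L_0$. Let $\Pi$ project $\mathcal H'$ onto the span of its basis vectors with $|D|\le L$. Define $\Phi\eta=\iota(\xi_{\mathcal L_b}\otimes\Pi\eta)$, and put
$$x_b(u)=S\Phi^*\phi(u).$$
This is an eigenfunction. We estimate the contributions of the terms in (4).

The bound for quadratic Gauss sums gives $|\langle\theta_g,T(w)\theta\rangle|\le q^{-\operatorname{rk}(g)/2}$. The range of $\Phi$ lies in $\iota(\mathcal H^{\le2L})$, which has an orthonormal basis of vectors $T(w)\theta$. By (8),
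$$\|\Phi^*\theta_g\|^2\le q^{10L+2-\operatorname{rk}(g)}.$$
By (1), any set of terms with $\operatorname{rk}(g)>R$ therefore contributes at most $mq^{2-R/4}$ in norm to $x_b(u)$.

Suppose that $\operatorname{rk}(g)\le R$. By Lemma 4, $g=(\sigma,U(\epsilon))$ with $|U|\le R$. Choose $B\in\mathcal U_0$ with $B\mathcal L_0=U\mathcal L_0$. Then $D_{\nu_0}(B^{-1}U)=0$, and both $|B|$ and $|B^{-1}U|$ are at most $R$. Thus $H\widetilde B^{-1}g\in Y$, and Lemma 1 puts $Hg$ within distance $2R$ of $Y$. So all terms have rank greater than $R$ at vertices outside the balls. This proves the required bound there.

Now let $u=(i,a)=H\widetilde Bg_i$ with $a\in\mathcal B$ and $B$ as in Item 1. Put $\mathcal L=(BU_i)^{-1}\mathcal L_0$. By Lemmas 3 and 4, every $g\in u$ of rank at most $R$ is among the elements
$$(1,\rho)\,\tilde z^j\widetilde Bg_i,\qquad\rho\in O,\quad|j|\le4R.$$
These elements are distinct. By (9), their total contribution is
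$$\sum_{|j|\le4R}\langle\xi_{z^{-j}\mathcal L},\xi_{\mathcal L_b}\rangle\;S\Pi\eta_i.$$
The relative elementary divisors of $\mathcal L$ and $\mathcal L_b$ have exponents of modulus at most $3R$. So the scalar sum is within $q^{-R}$ of the full sum (7). Also $\|S\Pi\eta_i-y_i\|\le\tau$, and $\Xi\le3/2$. The total error is at most
$$\tfrac32\tau+q^{-R}+mq^{2-R/4},$$
which is at most $2\tau$ for large $m$. ∎

## 5. Ramanujan Graphs with One Prohibited Edge

### 5.1 A Necessary Condition on Perturbations

Suppose that a relocation of $X_m$ is Ramanujan. Let $A'$ be its adjacency operator and put $\Delta=A'-A$. Let $Z$ be the set of endpoints of removed edges. Since degrees are preserved, $\Delta$ is supported on $Z\times Z$. Norms of functions on the graph are taken with counting measure.

**Lemma 6.** *Let $x$ be an eigenfunction, and let $x^0$ be any function that vanishes on one side of the graph. Then*
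$$\|\Delta x^0\|^2\le36d^2\sum_{u\in Z}\|x(u)-x^0(u)\|^2.$$

*Proof.* Denote the sum by $\alpha^2$. The function $x$ is orthogonal to the constants, and on that subspace $0\preceq\mu-A'\preceq2d$. Since $(\mu-A')x=-\Delta x$, we obtain
$$\|\Delta x\|^2\le-2d\,\langle\Delta x,x\rangle.$$
The matrix $\Delta$ is symmetric and bipartite. Hence $\langle\Delta x,x\rangle$ is twice the real part of the corresponding sum over either side. Use the side where $x^0$ vanishes. Cauchy–Schwarz gives $|\langle\Delta x,x\rangle|\le2\alpha\|\Delta x\|$, so $\|\Delta x\|\le4d\alpha$. Finally, $\|\Delta(x-x^0)\|\le2d\alpha$. ∎

The next lemma shows that added edges cannot cancel the effect of a removed edge.

**Lemma 7.** *If $i\in Y$, $J\subset Y\setminus\{i\}$ and $|J|\le(q-3)/2$, then*
$$\Big\|y_i-\sum_{j\in J}y_j\Big\|^2\ge\frac{\|y_i\|^2}q.$$

*Proof.* Combine opposite vectors. By Item 2 of Theorem 4, the coefficient of $y_i$ becomes $1$ or $2$. At most $|J|+1$ vectors remain, and their normalized Gram matrix has off-diagonal entries of modulus at most $2/q$. Its least eigenvalue is at least $1-2|J|/q\ge1/q$. ∎

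### 5.2 Proof of Theorem 1

Only the assertion about relocations remains. Suppose that a relocation of width $p\le d/2-2=(q-3)/2$ and size $1\le s\le n^c$ is Ramanujan. Apply Theorem 4 at a vertex $o\in Z$.

The letter $C$ now denotes constants that depend only on $q$. We will choose a large integer $r$ in terms of these constants, and then choose $c$. The plan is to project the removed edges to $\mathcal T$, find a region where they concentrate along a ray, and test with functions that branch off this ray.

**Step 1: Choosing the region.** Let $ab$ be an edge of $\mathcal B$, with $a$ the parent of $b$. Give it the weight
$$w(ab)=\sum\big\{\|y_i\|^2:\text{ the edge joining }(i,a)\text{ and }(i,b)\text{ is removed}\big\}.$$
All other edges of $\mathcal T$ have weight zero. Let $N(a)$ count the removed edges that lie over edges of $\mathcal B$ in the subtree rooted at $a$. Then $w(ab)\le N(a)\le s$.

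Among the edges of positive weight, choose one that maximizes
$$w(ab)\,2^{-\operatorname{depth}(a)}\,N(a)^{-r}.$$
Call its upper endpoint $a_0$ and its weight $w_*$. Since $o\in Z$, some edge at the root has weight at least $1$. The maximum is therefore at least $s^{-r}$, which gives
$$w_*\ge s^{-r},\qquad\operatorname{depth}(a_0)\le r\log_2s. \tag{10}$$
By (2), the depth of $a_0$ is at most $L-3$ when $c$ is small enough in terms of $q$ and $r$. Put
$$\varepsilon=2^{-r}+s^{r+1}\tau^2,$$
so that $s\tau^2\le\varepsilon w_*$.

In the subtree rooted at $a_0$, the vertices with $N(a)>N(a_0)/2$ form a descending path. Extend it to a ray $a_0,a_1,a_2,\dots$. Let $a$ be off the ray and $j$ levels below $a_0$. By maximality, each child $b$ of $a$ satisfies
$$w(ab)\le2^jw_*\Big(\frac{N(a)}{N(a_0)}\Big)^r\le2^{j+1-r}w_*\frac{N(a)}{N(a_0)}.$$
The values $N(a)$ on one level sum to at most $N(a_0)$. Hence
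$$\sum_{\substack{a\text{ off the ray,}\\ j\text{ levels below }a_0}}\ \ \sum_{b\text{ child of }a}w(ab)\le q\,2^{j+1}\varepsilon w_*. \tag{11}$$

**Step 2: Test functions.** For a nonroot vertex $b$, let $h_b$ equal $(j+1)q^{-j/2}$ on the vertices $j\ge0$ levels below $b$, and zero elsewhere. We have
$$\Xi(j)-\Xi(j+2)=(1-1/q)(j+1)q^{-j/2}.$$
Thus, for siblings $b,b'$,
$$h_b-h_{b'}=\frac q{q-1}\big(\Xi(\operatorname{dist}(\cdot,b))-\Xi(\operatorname{dist}(\cdot,b'))\big).$$

Let $h$ be a combination of at most $C$ such differences, with coefficients of modulus at most $C$, using siblings one to three levels below $a_0$. Then $|h(a)|\le C(j+1)q^{-j/2}$ for $a$ lying $j$ levels below $a_0$. In particular, $|h|\le C\tau$ on the boundary of $\mathcal B$. By Theorem 4, some eigenfunction is within $C\tau$ of $h(a)y_i$ at each $(i,a)$ with $a\in\mathcal B$, and within $C\tau$ of zero elsewhere.

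Let $\mathcal F\subset\mathcal B$ be a set of siblings. Put $x^0(i,a)=h(a)y_i$ for $a\in\mathcal F$, and $x^0=0$ elsewhere. This function vanishes on one side. Every vertex of $Z$ meets a removed edge, and $|Z|\le2s$. So Lemma 6 gives
$$\|\Delta x^0\|^2\le C\varepsilon w_*+C\sum_{a\notin\mathcal F}h(a)^2\sum_{a'\sim a}w(aa'). \tag{12}$$
The series $\sum_j(j+1)^2(2/q)^j$ converges. Hence the edges counted in (11) contribute at most $C\varepsilon w_*$ to (12).

**Step 3: Edges leaving the ray.** Let $l\in\{0,1,2\}$, and let $b$ be a child of $a_l$ off the ray. We claim that
$$w(a_lb)\le C\varepsilon w_*. \tag{13}$$

Consider an index $i$ for which the edge joining $(i,a_l)$ and $(i,b)$ is removed. The vertex $(i,a_l)$ meets at most $2p\le q-3$ changed edges, while $a_l$ has at least $q-1$ children off the ray. So there is such a child $b'$ for which no changed edge joins $(i,a_l)$ to any vertex $(i',b')$. Assign $i$ to one such $b'$.

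For each $b'$, take $h=h_b-h_{b'}$ and $\mathcal F=\{b,b'\}$. All edges occurring in (12) are counted in (11), so $\|\Delta x^0\|^2\le C\varepsilon w_*$. For each $i$ assigned to $b'$,
$$(\Delta x^0)(i,a_l)=-y_i+\sum_{j\in J}y_j, \tag{14}$$
where $J$ indexes the new neighbors $(j,b)$ of $(i,a_l)$. Here $i\notin J$ and $|J|\le p$. By Lemma 7, the vector (14) has squared norm at least $\|y_i\|^2/q$. Summing over $i$ and $b'$ proves (13).

If $\varepsilon$ is small enough, (13) shows that the maximizing edge does not leave the ray. Thus $w(a_0a_1)=w_*$.

**Step 4: The edge along the ray.** For a nonroot vertex $a$, let $\bar h_a$ be the average of $h_b$ over its $q$ children. Comparing values level by level gives
$$h_{a_1}=\mathbf 1_{\{a_1\}}+\mu\bar h_{a_1}-\sum_{a\text{ child of }a_1}\bar h_a.$$
For each vertex $a$, choose a child $b(a)$ off the ray, and define
$$h=(h_{a_1}-h_{b(a_0)})+\mu\,(h_{b(a_1)}-\bar h_{a_1})-\sum_{a\text{ child of }a_1}(h_{b(a)}-\bar h_a).$$
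This function has the form required in Step 2. The preceding identity turns it into
$$h=\mathbf 1_{\{a_1\}}+\mu h_{b(a_1)}-\sum_{a\sim a_1}h_{b(a)}.$$
So $h(a_1)=1$. The rest of its support lies in the branches that leave the ray at $a_0$, $a_1$ and $a_2$.

Take $\mathcal F=\{a_1\}$. Every edge occurring in (12) is covered by (11) or (13), so $\|\Delta x^0\|^2\le C\varepsilon w_*$. On the other hand, suppose that the edge joining $(i,a_0)$ and $(i,a_1)$ is removed. Then $(\Delta x^0)(i,a_0)$ has the form (14). Lemma 7 gives $\|\Delta x^0\|^2\ge w_*/q$.

We conclude that $\varepsilon\ge1/C$ for a constant $C$ that does not depend on $r$. Choose $r$ with $2^{-r}<1/(2C)$. We have $s\le q^{3cm}$ and $\tau=q^{-\beta L}$, where $L\sim m/2000$. So we can choose $c>0$ such that the depth condition after (10) holds and $s^{r+1}\tau^2\to0$. Then $\varepsilon<1/C$ for large $m$, a contradiction. ∎

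## 6. Conclusions

The perturbation theorem of [2] assumes a gap below the Ramanujan bound. Theorem 1 shows that this assumption cannot simply be dropped. The conclusion fails with one prohibited edge, even when polynomially many other edges may be moved and each vertex may exchange almost half of its neighbors.

The exponent $c$ given by the proof is small, and we have not optimized it. We do not know whether $n^c$ can be replaced by a constant multiple of $n$, or what the largest admissible width is. The same questions for unbalanced Ramanujan bigraphs remain open.

## References

[1] N. Alon, Explicit expanders of every degree and size, *Combinatorica* 41 (2021).

[2] S. P. Burnwal, K. Sinha and M. Vidyasagar, New and explicit constructions of unbalanced Ramanujan bipartite graphs, arXiv preprint, first posted October 2019.

[3] V. G. Drinfeld, The proof of Petersson's conjecture for GL(2) over a global field of characteristic $p$, *Funct. Anal. Appl.* 22 (1988).

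[4] J. Huang, T. McKenzie and H.-T. Yau, Ramanujan property and edge universality of random regular graphs, arXiv:2412.20263.

[5] H. Jacquet and R. P. Langlands, *Automorphic Forms on GL(2)*, Lecture Notes in Math. 114, Springer, 1970.

[6] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed., Cambridge University Press, 1997.

[7] A. Lubotzky, R. Phillips and P. Sarnak, Ramanujan graphs, *Combinatorica* 8 (1988).

[8] A. Lubotzky, B. Samuels and U. Vishne, Ramanujan complexes of type $\tilde A_d$, *Israel J. Math.* 149 (2005).

[9] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families I: Bipartite Ramanujan graphs of all degrees, *Ann. of Math.* 182 (2015).

[10] C. Mœglin, M.-F. Vignéras and J.-L. Waldspurger, *Correspondances de Howe sur un corps $p$-adique*, Lecture Notes in Math. 1291, Springer, 1987.

[11] M. Morgenstern, Existence and explicit constructions of $q+1$ regular Ramanujan graphs for every prime power $q$, *J. Combin. Theory Ser. B* 62 (1994).

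[12] P. Paredes, Spectrum preserving short cycle removal on regular graphs, *Proc. STACS*, 2021.

[13] S.-M. Phoong and P. P. Vaidyanathan, Paraunitary filter banks over finite fields, *IEEE Trans. Signal Process.* 45 (1997).

[14] H. J. Ryser, Combinatorial properties of matrices of zeros and ones, *Canad. J. Math.* 9 (1957).

[15] A. Weil, Sur certains groupes d'opérateurs unitaires, *Acta Math.* 111 (1964).
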